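# Optimizing with a Linear Separation Algorithm in Fixed Dimension: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a closed convex set in $\mathbf R^d$, with $d$ fixed, has a separation algorithm that is linear in the input point, takes time $t$ and makes at most $q$ comparisons. Norton, Plotkin and Tardos proved that a linear function can then be maximized over the set in $O(q^dt)$ time. We give a short proof of this theorem. We search the decision tree of the separation algorithm, always taking the branch "equal" first. By convexity, one of the other two branches can then be skipped, and by Helly's theorem only $d+1$ leaves of each subtree need to be remembered. The proof needs no dual solutions, no infinitesimals and no linear-time linear programming algorithm.

## 1 Introduction

The ellipsoid method turns separation into optimization, at a cost that depends on the size of the numbers describing the feasible region [6]. Norton, Plotkin and Tardos [12] removed this dependence when the dimension $d$ is fixed and the separation algorithm is *linear*, that is, computes only affine functions of the input point. Their main theorem [12, Theorem 2.4] states that if such an algorithm for a closed convex set takes time $t$ and makes $q$ comparisons, then a linear function can be maximized over the set in $O(q^dt)$ time. From it they derived strongly polynomial algorithms for concurrent multi-commodity flow and for other classes of linear programs.

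Their proof extends Megiddo's parametric search [10] to several dimensions. The separation algorithm is simulated on an unknown optimal point, and each comparison is settled by optimizing recursively over a hyperplane. Closely related methods were developed by Cohen and Megiddo [4,5] for concave maximization, by Matoušek [9] for linear programming queries, and by Toledo [15] for polynomial comparisons. Agarwala and Fernández-Baca [1] obtained faster versions for certain problems.

The delicate step in this scheme is to tell which side of the hyperplane contains the optimum. In [12], each recursive call returns a certificate of emptiness or of optimality, and the certificates are translated from one level of the recursion to the next. A dual multiplier indicates the side. Ties are resolved by a further call on an infinitesimally shifted hyperplane. The inequalities collected during a simulation are processed by Megiddo's linear-time linear programming algorithm [11].

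In this paper we prove the same theorem, with the same time bound, without these steps. The main observation is that an acceptance can be treated as a rejection whose direction is the negative of the objective. Each leaf of the decision tree then supplies a convex set that misses the inputs reaching that leaf, and it suffices to find a few leaves whose sets have no common point. A recursive call returns only a list of leaves. It does not compute an optimum, so there are no ties to resolve, and feasible and infeasible subproblems are handled alike. We also arrange that the inputs reaching any node are described by at most $2d$ constraints, so that every auxiliary problem has constant size.

Several ingredients are borrowed. Examining a hyperplane in order to discard one of its sides is the principle of parametric search. Witnesses made of at most $d+1$ constraints appear in [12]; see also [9,15]. The way we keep the constraints few is a linear version of Brown's incremental construction of cylindrical cells [2,3], which builds on work of Jovanović and de Moura [8]. We prove the version that we need.

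Section 2 proves the main theorem, together with its feasibility version [12, Theorem 2.3]. When the separating direction is determined by the outcomes of the comparisons, as it is in the proof in [12], we use only Helly's theorem and Fourier–Motzkin elimination. We also cover directions that vary affinely with the input, for which Tarski's theorem answers the constant-size questions. Section 3 deduces the sharper bound of [12, Theorem 2.5] for comparisons made in sets; there, like [12], we cite Megiddo's multidimensional search.

## 2 From the Decision Tree to an Optimum

In this section we first fix the model and put the separation algorithm in a convenient form. We then describe the search and show that it solves the optimization problem.

Throughout, $d$ is fixed, $\mathcal P\subseteq\mathbf R^d$ is closed and convex, and the row vector $c$ is the objective. Arithmetic operations and comparisons take unit time, and hidden constants depend only on $d$.

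A *separation algorithm* for $\mathcal P$ is a deterministic algorithm with input $z\in\mathbf R^d$. If $z\in\mathcal P$ it *accepts*. Otherwise it *rejects* and outputs a *direction* $a$ such that $ax<az$ for all $x\in\mathcal P$. It is *linear* if numbers that depend on $z$ are only added, subtracted, compared, and scaled by numbers that do not depend on $z$. Once the outcomes of the earlier comparisons are fixed, each number is then an affine function of $z$. By storing $d+1$ coefficients per number, we can run the algorithm *symbolically* along given outcomes with a constant-factor slowdown.

We regard a comparison as asking for the sign of an affine function of $z$, with outcome $<$, $=$ or $>$. Tests of constant functions cause no branching; they take time, but we do not count them as comparisons. Let $t$ bound the running time and let $q\ge1$ bound the number of comparisons.

The nodes of the *decision tree* are the initial sequences of outcomes that occur for some input. The *cell* $C_v$ of a node $v$ is the set of inputs that reach it. Cells are nonempty and convex, and the cell of the root is $\mathbf R^d$. At an inner node $v$, the sign of an affine function $f_v$ partitions $C_v$ into the cells of the children, which we denote by $v^<$, $v^=$ and $v^>$.

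**Lemma 2.1** *A linear separation algorithm can be modified, keeping its output and an $O(t)$ running time, so that it makes at most $Q=(2^d-1)q$ comparisons and*

1. *at every node it holds a description of the cell by at most $2d$ linear equations and strict inequalities;*
2. *every inner node has all three children;*
3. *at most $d$ outcomes on any path are "$=$".*

*Proof:* The modified algorithm carries along the coefficients of the numbers it computes. For each index $j$ it also stores one *condition*, either an equation $z_j=g_j$ or a pair of bounds $l_j<z_j<u_j$. Here $g_j,l_j,u_j$ are affine functions of $z_1,\dots,z_{j-1}$, except that bounds may be infinite. Initially $l_j=-\infty$ and $u_j=+\infty$. We maintain two invariants:

- (a) the stored conditions describe the current cell;
- (b) if condition $j$ is a pair of bounds, then the first $j-1$ conditions imply $l_j<u_j$.

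Any system with property (b) has a solution, since the coordinates can be chosen one at a time.

Each original comparison, of a function $f$ with last variable $z_j$, is replaced by the following recursive routine. When the routine ends, the first $j$ conditions imply the sign of $f$. Signs of constants, including $\pm\infty$, are simply read off. Write $f=\alpha(z_j-h)$, where $\alpha\ne0$ is a constant and $h$ is affine in $z_1,\dots,z_{j-1}$.

If condition $j$ is an equation, find the sign of $g_j-h$ recursively; this gives the sign of $f$. Otherwise find the signs of $h-l_j$ and $h-u_j$ recursively. If $h\le l_j$ or $h\ge u_j$, the sign of $f$ again follows. In the remaining case, compare $z_j$ with $h$ and, according to the outcome, replace condition $j$ by
$$l_j<z_j<h,\qquad z_j=h,\qquad\text{or}\qquad h<z_j<u_j .$$

This last step is the only one that makes a comparison or changes a condition. When it occurs, the first $j-1$ conditions imply $l_j<h<u_j$. The replacement is therefore equivalent to adding the outcome to the first $j$ conditions. So nothing implied by an initial segment of the conditions is ever lost, and (a) and (b) hold after each of the three outcomes. This proves properties 1 and 2. Each outcome "$=$" permanently turns a pair of bounds into an equation, which proves property 3.

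Finally, the routine makes at most two recursive calls, both with a smaller $j$, and at most one comparison of its own. Hence it makes at most $2^d-1$ comparisons and takes $O(1)$ time. ■

From now on we work with the tree of the modified algorithm. For a rejecting leaf $\ell$, let $a_\ell(z)$ be the direction output on input $z\in C_\ell$. For an accepting leaf, put $a_\ell(z)=-c$. In both cases define
$$K_\ell=\{x:\ a_\ell(z)\,x<a_\ell(z)\,z\ \text{ for all } z\in C_\ell\}.$$
The set $K_\ell$ is convex, being an intersection of convex sets. It is disjoint from $C_\ell$, as we see by taking $z=x$. We say that a set $S$ of leaves *excludes* a set $C\subseteq\mathbf R^d$ if
$$C\cap\bigcap_{\ell\in S}K_\ell=\emptyset .$$

**Lemma 2.2** *If $S$ excludes $\mathbf R^d$, then for every $x\in\mathcal P$ there are an accepting leaf $\ell\in S$ and a point $z\in C_\ell$ with $cx\le cz$.*

*Proof:* Some $\ell\in S$ has $x\notin K_\ell$. This leaf accepts, because $\mathcal P\subseteq K_\ell$ for every rejecting leaf. Hence $-cx\ge-cz$ for some $z\in C_\ell$. ■

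The procedure EXCLUDE of Figure 1 finds such a set $S$. To keep the set small it uses *Helly's theorem* [7]: if finitely many convex sets in $\mathbf R^d$ have no common point, then some $d+1$ or fewer of them have no common point. The sets need not be closed or bounded.

```
procedure EXCLUDE(v);
  If v is a leaf, then RETURN {v}.
  S  := EXCLUDE(v^=);
  If S excludes the cell of v^<, then w := v^>, else w := v^<;
  S' := EXCLUDE(w);
  Try the subsets of S ∪ S' with at most d+1 elements, and
    RETURN one that excludes the cell of v.
end.
```

Figure 1: The search of the decision tree.

**Lemma 2.3** *EXCLUDE$(v)$ returns a set of at most $d+1$ leaves that excludes $C_v$.*

*Proof:* We use induction on the height of $v$. For a leaf, $K_v$ is disjoint from $C_v$. For an inner node, consider the convex set
$$D=C_v\cap\bigcap_{\ell\in S}K_\ell .$$
Since $S$ excludes $C_{v^=}$, the function $f_v$ has no zero on $D$. By convexity, $D$ lies entirely in $C_{v^<}$ or entirely in $C_{v^>}$, and $w$ is chosen so that $D\subseteq C_w$. Since $S'$ excludes $C_w$, the union $S\cup S'$ excludes $C_v$. Helly's theorem, applied to the sets $C_v\cap K_\ell$ for $\ell\in S\cup S'$, shows that the last step succeeds. ■

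The auxiliary computations use *Fourier–Motzkin elimination* (see [13, Section 12.2]). This removes a variable from a linear system by combining each lower bound on it with each upper bound; the result is strict if either bound is strict. For a system of bounded size, it finds in $O(1)$ time either a solution or multipliers that combine the constraints into a contradiction. In the same time it finds the range of a linear function on the solution set, and a maximizer if there is one.

**Theorem 2.4** *Let $d$ be fixed, and suppose that a closed convex set $\mathcal P\subseteq\mathbf R^d$ has a linear separation algorithm with running time $t$ and at most $q\ge1$ comparisons. For any $c$, in $O(q^dt)$ time one can find a point maximizing $cx$ over $\mathcal P$, or conclude that $cx$ is unbounded above on $\mathcal P$, or conclude that $\mathcal P$ is empty.*

*In the last case, if the direction is constant on the cell of each leaf, one also obtains a certificate of emptiness: at most $d+1$ linear inequalities supplied by rejecting leaves, with nonnegative multipliers that combine them into a contradiction.*

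*Proof:* Call EXCLUDE on the root. By Lemma 2.3, the resulting set $S$ excludes $\mathbf R^d$. If $S$ has no accepting leaf, then $\mathcal P$ is empty by Lemma 2.2.

Otherwise, maximize $cx$ over the closure of $C_\ell$ for each accepting $\ell\in S$. Since $C_\ell$ is nonempty, its closure is obtained by making its strict inequalities weak, so these problems take $O(1)$ time. The closures lie in $\mathcal P$, because $\mathcal P$ is closed. If one of the problems is unbounded, then so is the problem over $\mathcal P$. If none is, then the best of their solutions is optimal over $\mathcal P$ by Lemma 2.2.

Next we count the calls to EXCLUDE. They form a binary tree of depth at most $Q$, in which each inner node has an "$=$" child and one other child. A leaf of this tree is determined by the set of depths at which its path takes the "$=$" child. By Lemma 2.1 this set has at most $d$ elements. The number of calls is therefore less than
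$$2\sum_{i=0}^{d}\binom Qi=O(q^d).$$

It remains to show that each call takes $O(t)$ time, apart from its recursive calls. Symbolic runs of the separation algorithm give, in $O(t)$ time, the cells of $v$ and its children, or the cell and the output if $v$ is a leaf. Leaves are returned together with these data. The rest of the call consists of $O(1)$ tests of whether at most $d+1$ leaves exclude a cell. We show that each test takes $O(1)$ time.

Suppose first that each $a_\ell$ is constant. Use elimination to compute $\gamma=\inf\{a_\ell z: z\in C_\ell\}$. Then $K_\ell$ is given by one inequality:

- $a_\ell x<\gamma$, if the infimum is attained;
- $a_\ell x\le\gamma$, if it is finite and not attained;
- $0x\le-1$, if $\gamma=-\infty$.

So a test asks whether at most $3d+1$ linear constraints are inconsistent, and elimination decides this in $O(1)$ time. When $\mathcal P$ is empty, elimination applied to the inequalities of the final set $S$ gives the certificate.

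Suppose instead that the $a_\ell$ are affine functions. The test of whether a set $T$ of leaves excludes a cell $C$ is the sentence
$$\forall x\in C\ \ \bigvee_{\ell\in T}\ \exists z\in C_\ell:\ \ a_\ell(z)\,x\ge a_\ell(z)\,z .$$
With the coefficients of the cells and directions regarded as free variables, this is one of finitely many formulas that depend only on $d$. By Tarski's theorem [14], every first-order formula over the ordered field of reals is equivalent to a Boolean combination of sign conditions on integer polynomials in its free variables. These combinations are fixed in advance, so a test again takes $O(1)$ time. ■

**Remark:** The algorithm does not produce long numbers. In Lemma 2.1, each stored function is computed from at most $2^d$ of the original comparisons by a bounded number of operations, and EXCLUDE passes its leaves on unchanged. Thus all coefficients and solutions arise by $O(1)$ arithmetic operations from $c$ and from coefficients occurring in symbolic runs of the given algorithm. If those are rationals of polynomial size, then so are all the numbers used.

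## 3 Comparisons Made in Sets

In this section we consider a linear separation algorithm that makes $q_1$ sets of at most $q_2$ comparisons each. This means that the functions tested in one set depend only on the outcomes of earlier sets, as happens when the algorithm is parallel. The optimization procedure needs no change for this case. We only replace the separation algorithm by one that makes fewer comparisons.

We use Megiddo's *multidimensional search* [11]. Let $d$ be fixed, let $m\ge2$ affine functions on $\mathbf R^d$ be given, and let $z$ be a point that can be accessed only by asking for the sign at $z$ of an affine function of our choice. Megiddo showed that $O(1)$ queries and $O(m)$ time suffice to determine the signs at $z$ of a fixed positive fraction of the given functions. Repeating this on the remaining functions determines all $m$ signs with $O(\log m)$ queries and $O(m)$ time.

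**Theorem 3.1** *Let $d$ be fixed, and suppose that a closed convex set $\mathcal P\subseteq\mathbf R^d$ has a linear separation algorithm with running time $t$ that makes $q_1\ge1$ sets of at most $q_2$ comparisons, where $q_2\ge2$. Then the conclusions of Theorem 2.4 hold with time bound $O((q_1\log q_2)^d\,t)$.*

*Proof:* Let the separation algorithm carry along the coefficients of its numbers, and let it settle each set of two or more comparisons by multidimensional search. It answers the queries by evaluating them at its own input $z$. The search uses $z$ only through these queries, so the result is again a linear separation algorithm, with the same output. A set of $m$ comparisons already took at least $m$ steps, so the running time is still $O(t)$. The number of comparisons is now $O(q_1\log q_2)$. Apply Theorem 2.4. ■
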